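# The Price of Trust: Tight Regret Trade-offs for Dueling Bandits with LLM-Recommended Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Large Language Model (LLM) can advise a dueling bandit learner by recommending a pair of arms in each round. Xia et al. (2024) showed that a learner that loses nothing under correct advice has linear regret under wrong advice. This paper determines the trade-off behind that statement. The *overhead* of a learner is the amount by which its expected weak regret can exceed twice the advisor's. We consider $K\ge6$ arms, a large horizon $T$, and realizable contextual classes of at most $e^L$ models, where $L\ge48\log T$. Worst-case weak and strong regret must stay below budgets $R\le S$, which range from order $\sqrt{KLT}$ to order $T$. Under Strong Stochastic Transitivity (SST) and the Stochastic Triangle Inequality (STI), the optimal overhead for the hardest class is
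$$\Theta\!\left(\frac{K(LT)^{3/2}}{R^2}+\frac{LT}{S}\right),$$
with universal constants. If only weak regret has a budget, the second term disappears. The optimal overhead then rises to $\Theta(KLT/R)$ under SST alone, and to $\Theta(\sqrt{KLT})$ under STI alone, which is the rate obtained by ignoring the advice. Without contexts, under SST and STI, it is $KT^{3/2}/R^2$ up to logarithmic factors, even when $S=R$.

## 1 Introduction

In Dueling Bandits (DB), a learner compares two arms and observes which one wins (Yue et al., 2012). Xia et al. (2024) found that capable LLMs quickly place the best arm in their duels, but are easily misled by their prompts. Their algorithm LEAD combines an LLM with a classic DB algorithm. If the recommended pair contains the best arm from round $T_{\rm LLM}$ onward, LEAD has weak regret $\widetilde O(T_{\rm LLM}+K\log K/\epsilon_{1,2})$, where $\epsilon_{1,2}$ is the smallest gap. Their converse (Theorem 4.3) says that removing the additive term entirely forces linear regret.

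That converse covers one extreme point and does not say what a small additive term can buy. Xia et al. also leave open the contextual setting, where an LLM's side knowledge should matter most. We ask:

<p align="center"><i>How closely can a learner follow an LLM while keeping a prescribed worst-case regret?</i></p>

**A tight frontier for contextual DB.** For finite realizable classes satisfying SST and STI, we prove upper and lower bounds that match up to universal constants, in the parameter range of Corollary 4.3. The cost of a weak regret budget decays as $R^{-2}$. With numeric rewards, the cost of favoring one arm decays only as $R^{-1}$ (Lattimore, 2015). The faster decay needs both transitivity assumptions, and we find the exact order under a weak regret budget when either is removed.

**A quantitative converse without contexts.** In the setting of Xia et al., we determine the gap-free frontier up to logarithmic factors. For fixed $K\geq 6$, the guarantee $T_{\rm LLM}+O(1)$ is compatible with strong regret $\widetilde O(T^{3/4})$, and the exponent $3/4$ is optimal. A constant allowance therefore removes their linear lower bound. With contexts, a linear lower bound returns for strong regret.

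## 2 Preliminaries

**Dueling bandits.** A preference matrix is an antisymmetric $\epsilon\in[-\frac12,\frac12]^{K\times K}$, together with a total order $\succ$ such that $i\succ j$ implies $\epsilon(i,j)\ge0$. Arm $i$ beats arm $j$ with probability $\frac12+\epsilon(i,j)$. The top arm is $b^*$, and the gap of arm $a$ is $\Delta(a)=\epsilon(b^*,a)$. The two transitivity conditions require, for all $i\succ j\succ k$,
$$\text{SST: }\ \epsilon(i,k)\ge\max\{\epsilon(i,j),\epsilon(j,k)\},\qquad \text{STI: }\ \epsilon(i,k)\le\epsilon(i,j)+\epsilon(j,k).$$
Taking $i=b^*$ gives, for all arms $a,b$,
$$\Delta(a)=\max_j\epsilon(j,a)\quad\text{under SST},\tag{1}$$
$$\Delta(a)\le\Delta(b)+\epsilon(b,a)_+\quad\text{under SST and STI}.\tag{2}$$
For (2), use STI if $b\succ a$ and SST if $a\succ b$.

**Contexts and LLM advice.** A model maps contexts to preference matrices. The learner knows $T$ and a class $\mathcal F$ of at most $e^L$ models that contains the true model $f^*$. In round $t$ it sees a context $x_t$ and a recommended pair $(u_t,v_t)$. Both may depend arbitrarily on the past and on $f^*$. It then plays a pair $A_t$, possibly a self-duel, and observes an outcome drawn from $\epsilon_t=f^*(x_t)$. Throughout, $K\ge6$, $T\ge3$, logarithms are natural, and $R_0=\sqrt{KLT}$.

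**Strong and weak regret.** For $A_t=(i_t,j_t)$, define
$$\mathsf{SR}=\sum_t\big(\Delta_t(i_t)+\Delta_t(j_t)\big),\qquad \mathsf{WR}=\sum_t\min\{\Delta_t(i_t),\Delta_t(j_t)\}.$$
The advisor's weak regret along the same history is $W=\sum_t m_t$, where $m_t=\min\{\Delta_t(u_t),\Delta_t(v_t)\}$.

**Budgets and overhead.** A learner meets the budgets $(R,S)$ if $\mathbb E[\mathsf{WR}]\le R$ and $\mathbb E[\mathsf{SR}]\le S$ for all models, contexts and advisors. Its overhead is the supremum of $\mathbb E[\mathsf{WR}-2W]$. Since $2W\le T_{\rm LLM}$, overhead $C$ implies $\mathbb E[\mathsf{WR}]\le T_{\rm LLM}+C$. We write $C^*(R,S)$ for the best overhead achievable within the budgets, maximized over classes of size at most $e^L$.

**Related works.** Appendix A discusses earlier results and the sources of the techniques used here.

## 3 The Cost of Checking an LLM Agent

This section explains the rates informally. The proofs are in Appendix B.

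**Auditing displaces a recommended arm.** To keep weak regret below $R$, the learner must notice when some outside arm is better by $\eta\approx R/T$. This takes about $KL/\eta^2$ duels with outside arms. Each such duel omits a recommended arm, and the learner can rank the two recommended arms only to accuracy $\sqrt{L/T}$. The product of these quantities is $K(LT)^{3/2}/R^2$.

**Convergence hides rare contexts.** To keep strong regret below $S$, the learner can play a clearly inferior recommended arm only $O(S)$ times. That arm may still be best on an undiscovered fraction $L/S$ of the contexts. Missing those contexts costs $LT/S$.

These observations raise two questions.

**[Q1]** *Can a learner pay only these two costs?*

**[Q2]** *Are both unavoidable, and how do they depend on transitivity?*

## 4 Audited LLMs for Dueling Bandits

### 4.1 Algorithmic Design of FAS

Our algorithm, **F**ollow–**A**udit–**S**witch (FAS), has parameters $R_0\le r\le T$ and $r\le s\le\infty$. Set
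$$\eta=r/T,\qquad \sigma=s/T,\qquad p=R_0^2/(2r^2)\le 1/2 .$$

**Estimates.** Let $\hat\epsilon_t$ be the posterior mean of $f(x_t)$ under the uniform prior on $\mathcal F$, using the likelihood of the observed duel outcomes. For scores $\psi\in\mathbb R^K$, the *inverse-gap distribution* is
$$y_j=\frac{\eta}{K(D-\psi_j)},$$
where $D>\max_j\psi_j$ is the unique normalizer. Summing $y_j(D-\psi_j)$ over $j$ gives
$$D=\langle y,\psi\rangle+\eta.\tag{3}$$
For the scores $\psi_j=\hat\epsilon_t(j,a)$, denote these objects by $y_t^a$ and $D_t(a)$. The number $D_t(a)$ estimates $\Delta_t(a)$, and $0<D_t(a)\le\frac12+\eta$.

**Algorithmic framework.**

- **Phase 1 (follow and audit).** Name the recommended arms $a_t,b_t$ so that $g_t=\hat\epsilon_t(a_t,b_t)\ge0$. Let $q_t=\min\{1,\sigma/g_t\}$, with $q_t=1$ if $g_t=0$.
  - With probability $p$, play $(a_t,j)$ with $j\sim y_t^{a_t}$.
  - With probability $(1-p)q_t$, play $(a_t,b_t)$.
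  - Otherwise, play $(a_t,a_t)$.

  Leave this phase after the first round $t$ with $\sum_{t'\le t}D_{t'}(a_{t'})\ge9r$.
- **Phase 2 (switch).** Run the advice-free algorithm of Lemma 3 from scratch.

**A variant for SST alone.** Name the recommended arms so that $D_t(a_t)\le D_t(b_t)$, and let $\rho_t=\eta/(\eta+D_t(b_t))$. With probability $p$, play $a_t$ against $j\sim y_t^{a_t}$. With probability $p\rho_t$, play $b_t$ against $j\sim y_t^{b_t}$. Otherwise play $(a_t,b_t)$. The switching rule is unchanged.

### 4.2 Theoretical Guarantees for FAS

The first theorem answers **[Q1]**.

**Theorem 4.1 (Expected Regret).** *Let $L\ge\log T$, $R_0\le r\le T$ and $r\le s\le\infty$.*

*(i) Under SST and STI, FAS satisfies $\mathbb E[\mathsf{WR}]\le13r$, $\mathbb E[\mathsf{SR}]\le27s$, and*
$$\mathbb E[\mathsf{WR}]\le\Big(1+\frac{R_0}{r}\Big)\mathbb E[W]+\frac{2K(LT)^{3/2}}{r^2}+\frac{LT}{s}.$$

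*(ii) Under SST alone, the variant satisfies $\mathbb E[\mathsf{WR}]\le19r$ and*
$$\mathbb E[\mathsf{WR}]\le\Big(1+\frac{R_0}{r}\Big)\mathbb E[W]+\frac{7KLT}{r}.$$

The converse answers **[Q2]**. It uses i.i.d. contexts and an advisor that always recommends $(1,2)$.

**Theorem 4.2 (Converse).** *There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $L\ge48\log T$, $R_0\le R\le T/128$, and $S\in[R,T/128]\cup\{\infty\}$. In each case below there is a class of at most $e^L$ models such that every learner meeting the budgets $(R,S)$ has, on some model with $W=0$:*

*(i) $\mathbb E[\mathsf{WR}]\ge c\big(K(LT)^{3/2}/R^2+LT/S\big)$, for a class satisfying SST and STI;*

*(ii) $\mathbb E[\mathsf{WR}]\ge cKLT/R$, for a class satisfying SST;*

*(iii) $\mathbb E[\mathsf{WR}]\ge c\sqrt{KLT}$, for a class satisfying STI.*

*In (i), the recommended pair contains the best arm of that model in every round.*

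Because $W=0$, replacing the factor two in the overhead by a larger one would not help. Taking $r=R/27$ and $s=S/27$, and using Lemma 3 for the last row, gives the frontier.

**Corollary 4.3 (Frontier).** *Under the conditions of Theorem 4.2, if $R\ge27R_0$, then $C^*(R,S)$ has the following order, up to universal constants.*

| Assumptions | Strong regret budget | $C^*(R,S)$ |
|---|---|---|
| SST and STI | $R\le S\le T/128$ | $K(LT)^{3/2}/R^2+LT/S$ |
| SST and STI | none | $K(LT)^{3/2}/R^2$ |
| SST only | none | $KLT/R$ |
| STI only, or neither | either of the above | $\sqrt{KLT}$ |

In the last row, even the budget $R=T/128$ allows only a constant-factor improvement over ignoring the LLM. The next theorem shows that the term $LT/S$ in the first row is caused by contexts.

**Theorem 4.4 (Context-Free Frontier).** *Suppose there is one unknown matrix, which may be any matrix satisfying SST and STI.*

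*(i) For $\sqrt{KT}\le r\le T$, some learner satisfies, for every advisor,*
$$\mathbb E[\mathsf{SR}]=\widetilde O(r),\qquad \mathbb E[\mathsf{WR}]\le2\,\mathbb E[W]+\widetilde O(KT^{3/2}/r^2),$$
*where $\widetilde O$ hides powers of $\log T$.*

*(ii) For $\sqrt{KT}\le R\le T/128$, every learner with worst-case expected weak regret at most $R$ has $\mathbb E[\mathsf{WR}]=\Omega(KT^{3/2}/R^2)$ on an instance whose advice always contains the best arm.*

## 5 Conclusion

A learner can audit a recommended pair while keeping its better-looking arm in play. Under SST and STI, such an audit costs only the error in ranking the two arms, which makes the overhead decay quadratically in the weak regret budget. Without STI the decay is slower, and without SST it disappears. A strong regret budget adds a separate cost for general contextual classes.

## 6 Limitations

(i) The bounds are gap-free and do not replace the logarithmic, gap-dependent guarantee of LEAD. (ii) The contextual frontier concerns the hardest finite realizable class, and structured classes may be easier. (iii) We do not determine the frontier with coefficient exactly one on $W$, or with a strong regret budget under SST alone. (iv) Parts (ii) and (iii) of Theorem 4.2 concern the benchmark $W$: their advisor recommends an arm of zero gap, which need not be the top arm. (v) We make no claim of computational efficiency.

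# Appendix

## A Related Works

**Dueling bandits.** Chen and Frazier (2017), Saad et al. (2024), and Wang and Ding (2026) study gap-dependent weak regret without advice. Dudík et al. (2015) introduced contextual DB, and Saha and Krishnamurthy (2022) obtained the rate $\sqrt{KLT}$ under realizability. Lemma 3 is a version of their result. Bengs et al. (2022) prove a $\sqrt T$ lower bound for contextual weak regret. Suk and Agarwal (2023) show that SST and STI are both needed for a different task, tracking preference shifts.

**Hints and baselines.** The closest frontiers are those of Lattimore (2015), Cutkosky et al. (2022), and Marinov and Zimmert (2021). They concern numeric rewards and constrain the product of two regret guarantees. Our lower bounds share their principle that a worst-case guarantee forces exploration. With pair advice, a second estimation problem sets the price of each exploratory round, which changes the exponent. Deb et al. (2026) study DB under conservative baseline constraints.

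**Techniques.** Inverse-gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). Lemma 1 is the standard Hellinger bound for Bayesian prediction (see Foster, Kakade, Qian and Rakhlin, 2021). Hiding an arm's advantage on rare contexts resembles constructions of Foster, Rakhlin, Simchi-Levi and Xu (2021).

Contexts with one independent coordinate per hypothesis come from Marinov and Zimmert (2021). Their sharp testing bound assumes that the decision to query ignores the current context, and their bound for general learners is weaker. Lemma 4 covers all learners once the number of hypotheses is a large enough power of $T$. Its proof is a sequential form of the classical truncated second-moment method.

## B Analysis of FAS

### B.1 Useful Lemmas

Write $e_t=|\hat\epsilon_t-\epsilon_t|$ entrywise. Let $\mathcal E_t$ be the expectation of $e_t(A_t)^2$ given the past, the current context and the current advice. Let $\mathcal E$ be the sum of the $\mathcal E_t$ up to any stopping time bounded by $T$.

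**Lemma 1.** *$\mathbb E[\mathcal E]\le L$ and $\Pr(\mathcal E>3L)\le e^{-L}$.*

*Proof.* Let $\hat P_t$ and $P_t$ be the predicted and true probabilities of the observed outcome. The product $\prod\hat P_t$ is the average likelihood over $\mathcal F$, so $\prod(\hat P_t/P_t)\ge e^{-L}$. For $x,x'\in[0,1]$,
$$\sqrt{xx'}+\sqrt{(1-x)(1-x')}\le1-(x-x')^2/2 .$$
Hence $\prod\big(\sqrt{\hat P_t/P_t}\,e^{\mathcal E_t/2}\big)$ is a supermartingale, and $\mathbb E[e^{\mathcal E/2}]\le e^{L/2}$. Apply Jensen's and Markov's inequalities. ∎

**Lemma 2.** *Fix a round and an arm $a$, and let $V(a)=\sum_jy^a_j\,e(j,a)^2$. Then*
$$\Delta(a)\le D(a)+\frac{KV(a)}{4\eta},\tag{4}$$
$$\mathbb E_{j\sim y^a}[\epsilon(a,j)_+]\le\eta+\sqrt{V(a)}.\tag{5}$$
*Under SST, also*
$$\Delta(a)\ge D(a)-\eta-\sqrt{V(a)}.\tag{6}$$

*Proof.* By the definition of $y^a$,
$$\Delta(a)\le D(a)-\frac{\eta}{Ky^a_{b^*}}+e(b^*,a).$$
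The inequality $e-x\le e^2/(4x)$ for $x>0$ gives (4). For (5), use $\hat\epsilon(a,j)_+\le D(a)-\hat\epsilon(j,a)$, then (3) and Cauchy–Schwarz. For (6), equation (1) gives $\Delta(a)\ge\mathbb E_{j\sim y^a}\epsilon(j,a)$, and the same two steps apply. ∎

**Lemma 3.** *Without SST or STI, an advice-free algorithm has $\mathbb E[\mathsf{SR}]\le2R_0$ over at most $T$ rounds.*

*Proof.* Use inverse-gap distributions with $\eta_0=R_0/(2T)$ in place of $\eta$. They depend continuously on the scores. By Brouwer's theorem, some $y$ is the inverse-gap distribution of the scores $\hat\epsilon_ty$. Play two independent draws from $y$.

Antisymmetry and (3) give $D=\eta_0$. As in the proof of (4),
$$\mathbb E_{i\sim y}\Delta_t(i)\le\eta_0+\frac{Ky_{b^*}}{4\eta_0}\big(\mathbb E_{i\sim y}e_t(b^*,i)\big)^2\le\eta_0+\frac{K\mathcal E_t}{4\eta_0}.$$
Lemma 1 now gives $\mathbb E[\mathsf{SR}]\le2\eta_0T+KL/(2\eta_0)=2R_0$. ∎

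The contextual lower bounds all use the following construction. A *family* is a random preference matrix $\epsilon_z$, where $z$ has finite support and the mean $\epsilon^0=\mathbb E_z\epsilon_z$ has entries in $[-\frac14,\frac14]$. Let $M=\lceil e^{L/2}\rceil$. Each context lists $M$ fresh independent copies $z_{1,t},\dots,z_{M,t}$ of $z$. Model $\theta\in[M]$ uses the matrix $\epsilon_{z_{\theta,t}}$.

Let $\mathbb P_0$ be the law with the same contexts but with outcomes drawn from $\epsilon^0$. Let $\ell_z(A)$ be the weak regret of the pair $A$ under $\epsilon_z$, and set
$$\bar\ell(A)=\mathbb E_z\ell_z(A),\qquad \nu(A)=\operatorname{Var}_z\epsilon_z(A),\qquad I_t=\sum_{t'\le t}\nu(A_{t'}),\qquad J=\frac{L}{512}.$$

**Lemma 4.** *Let $T\ge\max\{8,K\}$ and $L\ge48\log T$, and let the advice be constant. Every learner satisfies*
$$\frac1M\sum_\theta\mathbb E_\theta[\mathsf{WR}]\ \ge\ \frac12\,\mathbb E_0\Big[\sum_t\mathbf 1\{I_{t-1}\le J\}\,\bar\ell(A_t)\Big]-\frac2{T^2}.$$

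*Proof.* Put $\xi_z=\epsilon_z-\epsilon^0$ and $\delta=M^{-1/8}\le T^{-3}$. Let $\Lambda_{\theta,t}$ be the likelihood ratio of model $\theta$ to $\mathbb P_0$ after $t$ rounds. An outcome $o_t\in\{\pm1\}$ multiplies it by
$$1+\kappa_t\,\xi_{z_{\theta,t}}(A_t),\qquad \kappa_t=\frac{o_t}{\frac12+o_t\epsilon^0(A_t)}.$$
Here $|\kappa_t|\le4$, and $\kappa_t$ does not depend on $\theta$.

Define weights $w_\theta$ that follow $\Lambda_\theta$ until they first exceed $1/\delta$ and are frozen from then on. Call $\theta$ *live* until it is frozen. Let $G$ be the event that
$$\Big|\frac1M\sum_{\theta\text{ live after }t-1}w_{\theta,t-1}^k\big(\phi_{z_{\theta,t}}(A)-\mathbb E_z\phi_z(A)\big)\Big|\le\delta$$
for all rounds $t$, all pairs $A$, and all $(k,\phi)\in\{(1,\xi),(2,\xi),(2,\xi^2),(1,\ell)\}$.

Given the past, each of these averages is centered and has variance at most $\delta^{-4}/M=\delta^4$. Chebyshev's inequality and a union bound give $\mathbb P_0(G^c)\le4K^2T\delta^2$. Since $G$ covers every pair, it covers the pair chosen after the context is seen.

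Let $Z_k(t)=M^{-1}\sum_\theta w_{\theta,t}^k$, including frozen weights. On $G$,
$$Z_1(t)\ge Z_1(t-1)-4\delta,\qquad Z_2(t)\le\big(1+16\nu(A_t)\big)Z_2(t-1)+24\delta .$$
Thus $Z_1(t)\ge1-4\delta T$ and $Z_2(t)\le(1+24\delta T)e^{16I_t}$. Frozen weights contribute at most $\delta Z_2(t)$ to $Z_1(t)$. If $I_t\le J$, then $e^{16I_t}\le\delta^{-1/2}$, so the live weights contribute at least
$$1-4\delta T-(1+24\delta T)\sqrt\delta\ \ge\ \tfrac12 .$$

The expected regret in round $t$, averaged over $\theta$, equals $\mathbb E_0X_t$, where
$$X_t=\frac1M\sum_\theta\Lambda_{\theta,t-1}\,\ell_{z_{\theta,t}}(A_t)\ge0 .$$
On $G\cap\{I_{t-1}\le J\}$, keeping only the live terms gives $X_t\ge\bar\ell(A_t)/2-\delta$. Sum over $t$. Since $\bar\ell\le\frac12$, the total error is at most $T\delta+K^2T^2\delta^2\le2/T^2$. ∎

### B.2 Theoretical Guarantees

#### Part I: Expected Regret Bounds

**Proof of Theorem 4.1.** All sums below run over Phase 1, and per-round regrets are conditional expectations. We use
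$$\frac{KL}{p\eta}=2r,\qquad LT\le\frac{r^2}{6},\qquad \sum_tD_t(a_t)\le9r+\tfrac12+\eta\le10r .$$
In both versions of the algorithm, $\mathcal E_t\ge pV_t(a_t)$. Hence (4) and Lemma 1 give
$$\mathbb E\sum_t\Delta_t(a_t)\le10r+\frac{KL}{4p\eta}=10.5\,r.\tag{7}$$

For each version we will prove the following claim:
$$\text{if the algorithm switches and }\mathcal E\le3L,\text{ then }W\ge2r.\tag{8}$$
Given (8), the switching probability is at most $\mathbb E[W]/(2r)+1/T$. By Lemma 3, the expected regret of Phase 2 is then at most
$$\min\Big\{2r,\ \frac{R_0}{r}\mathbb E[W]+\frac{2R_0}{T}\Big\}.\tag{9}$$

**(i) Overhead.** Abbreviate $e=e_t(a_t,b_t)$, so that $\mathcal E_t\ge q_te^2/2$. By (2),
$$h_t:=\Delta_t(a_t)-m_t\le\epsilon_t(b_t,a_t)_+\le(e-g_t)_+ .$$
Every duel in Phase 1 contains $a_t$, so its weak regret exceeds $m_t$ by at most $h_t$. There are two cases.

- If $q_t=1$, then $h_t\le\sqrt{2\mathcal E_t}$, and the recommended pair is played with probability at least $1-p$.
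- If $q_t<1$, then $h_t\le e^2/(4g_t)=q_te^2/(4\sigma)\le\mathcal E_t/(2\sigma)$.

The excess in round $t$ is therefore at most $p\sqrt{2\mathcal E_t}+\mathcal E_t/(2\sigma)$. By Cauchy–Schwarz and Lemma 1, its expected sum is at most
$$p\sqrt{2LT}+\frac{LT}{2s}\le\frac{K(LT)^{3/2}}{r^2}+\frac{LT}{s}.$$
Since $r\le T$, we also have $2R_0/T\le K(LT)^{3/2}/r^2$. Adding (9) gives the stated bound.

**(i) Switching.** Suppose the algorithm switches and $\mathcal E\le3L$. By (6),
$$9r\le\sum_t\Big(m_t+h_t+\eta+\sqrt{V_t(a_t)}\Big)\le W+\sqrt{6LT}+\frac{3LT}{2s}+r+\sqrt{\frac{3LT}{p}}\le W+3.25\,r .$$
This proves (8).

**(i) Budgets.** Equations (7) and (9) give $\mathbb E[\mathsf{WR}]\le13r$. By (2) and (5), the strong regret in round $t$ is at most
$$2\Delta_t(a_t)+p\big(\eta+\sqrt{V_t(a_t)}\big)+q_t(g_t+e)\le2\Delta_t(a_t)+\eta+\sigma+(1+\sqrt2)\sqrt{\mathcal E_t}.$$
Summing and adding Phase 2 gives $\mathbb E[\mathsf{SR}]\le21r+r+s+r+2r\le27s$.

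**(ii) Overhead and budget.** Now $\mathcal E_t\ge pV_t(a_t)+p\rho_tV_t(b_t)$. By (4), the audits in round $t$ contribute weak regret at most
$$p\Delta_t(a_t)+p\rho_t\Delta_t(b_t)\le pD_t(a_t)+p\eta+\frac{K\mathcal E_t}{4\eta}.$$
The expected total is at most $11pr+R_0^2/(4r)=5.75R_0^2/r$. Playing the recommended pair costs $m_t\le\Delta_t(a_t)$. Both claims follow from (7), (9) and $2R_0/T\le R_0^2/r$.

**(ii) Switching.** Apply (6) together with $2\sqrt V\le x+V/x$. Take $x=\eta$ for $a_t$ and $x=\eta+D_t(b_t)$ for $b_t$. Since $D_t(b_t)\ge D_t(a_t)>0$, the two resulting bounds give
$$2m_t\ge D_t(a_t)-3\eta-\frac{\mathcal E_t}{p\eta}.$$
After a switch with $\mathcal E\le3L$, it follows that $2W\ge9r-3r-6r/K\ge5r$. This proves (8). ∎

#### Part II: Converse

**Proof of Theorem 4.2.** The hypothesis $R_0\le T$ gives $KL\le T$, so Lemma 4 applies. Each class below consists of at most three families and one constant model, so its size is at most $3M+1\le e^L$. Contexts carry independent coordinates for all families in the class. When Lemma 4 is applied to one family, the other coordinates act as extra randomness of the learner.

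Each main term obtained below is $\Omega(T^{-1/2})$, so the error $2/T^2$ is absorbed for $T\ge T_0$. Call a round a *probe* if it plays an arm outside $\{1,2\}$, and let $N$ count the probes. Every probe omits arm 1 or arm 2.

**(i)** We use matrices $\epsilon(i,j)=\mu_i-\mu_j$, ordered by the utilities $\mu$. They satisfy SST and STI. Unspecified utilities are zero.

*The weak budget forces probes.* Let $\beta=16R/T\le1/8$. In the first family, choose distinct $j,k\in\{3,\dots,K\}$ uniformly, and set $\mu_j=\beta$ and $\mu_k=-\beta$. The mean matrix is zero. A non-probe has $\nu=0$ and $\bar\ell=\beta$. A probe has $\nu\le8\beta^2/(K-2)\le16\beta^2/K$. Put
$$n=\frac{JK}{16\beta^2}=\frac{KLT^2}{2^{21}R^2}\le\frac T2 .$$
On $\{N\le n\}$ we have $I_T\le J$ and $\sum_t\bar\ell(A_t)\ge\beta T/2=8R$. Lemma 4 gives $R\ge4R\,\mathbb P_0(N\le n)-2/T^2$. Hence, under the zero matrix,
$$\mathbb P_0(N>n)\ge\tfrac12.\tag{10}$$

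*Probes are costly under correct advice.* Let $\gamma=\sqrt{J/(4T)}$. In the second family, give utility $\gamma$ to a uniformly chosen arm of $\{1,2\}$ and utility $-\gamma$ to the other. The advice always contains the best arm. The mean matrix is again zero, so (10) applies.

Since $\nu\le4\gamma^2$, we always have $I_T\le J$. Every probe has $\bar\ell\ge\gamma/2$. By Lemma 4, some model has expected weak regret at least
$$\frac{\gamma n}{8}-\frac{2}{T^2}=\Omega\Big(\frac{K(LT)^{3/2}}{R^2}\Big).$$

*The strong budget hides rare contexts.* Suppose $S<\infty$, and let $\alpha=J/(4S)\le\frac12$. In the third family, draw $z\sim\text{Bernoulli}(\alpha)$, and set $\mu_1=\frac18$ and $\mu_2=(z-\alpha)/2$. Arm 1 is best when $z=0$. When $z=1$, arm 2 is best by at least $\frac18$. The advice therefore always contains the best arm.

Add the mean matrix, which has $\mu_1=\frac18$ and $\mu_2=0$, to the class as a constant model. Under it, each round containing arm 2 costs strong regret at least $\frac18$. By Markov's inequality, with probability at least $\frac12$ there are at most $16S$ such rounds.

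Those rounds have $\nu\le\alpha/4$, and all others have $\nu=0$. On this event, therefore, $I_T\le J$. Moreover, at least $T/2$ rounds omit arm 2, and each has $\bar\ell\ge\alpha/8$. By Lemma 4, some model has expected weak regret at least
$$\frac{\alpha T}{64}-\frac2{T^2}=\Omega\Big(\frac{LT}{S}\Big).$$
The larger of the two lower bounds is at least half their sum, which proves (i).

**(ii)** Keep the first family, so that (10) holds, and add the following one. Choose $i\in\{1,2\}$, $j\in\{3,\dots,K\}$ and a sign, uniformly and independently.

- For the plus sign, $j$ ties with $i$ and beats every other arm by $\beta$. All remaining pairs tie. The order is $j\succ i\succ\text{the rest}$.
- For the minus sign, negate this matrix and reverse its order.

The plus matrix satisfies SST, because its top row is nondecreasing along the order and all other pairs tie. Negation with reversal preserves SST. In both cases $\Delta(i)=0$, so $W=0$. The mean matrix is zero.

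Non-probes have $\nu=0$, and probes have $\nu\le2\beta^2/(K-2)\le16\beta^2/K$. Thus $I_{t-1}\le J$ at each of the first $\lfloor n\rfloor+1$ probes. A probe costs $\beta$ if the sign is plus and it omits both $i$ and $j$. This has probability at least $\frac12\cdot\frac12\cdot\frac12$, so $\bar\ell\ge\beta/8$. Lemma 4 and (10) give expected weak regret at least $\beta n/32-2/T^2=\Omega(KLT/R)$ on some model.

**(iii)** Let $\zeta=\sqrt{JK/(4T)}\le\frac14$. Choose $i\in\{1,2\}$, $j\in\{4,\dots,K\}$ and a sign, uniformly and independently. Let $i'$ be the other recommended arm, and let $O=\{4,\dots,K\}\setminus\{j\}$. Arm 3 always beats arms 1 and 2 by $\frac14$. Unspecified pairs tie.

- For the plus sign, $j$ beats every other arm except $i$ by $\zeta$. The order is $j\succ O\succ3\succ i'\succ i$.
- For the minus sign, $j$ loses to every other arm by $\zeta$. The order is $O\succ3\succ1\succ2\succ j$.

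In both cases $\Delta(i)=0$, so $W=0$. In the mean matrix, arm 3 beats arms 1 and 2 by $\frac14$, those two beat each of $4,\dots,K$ by $\zeta/(4(K-3))$, and all other pairs tie. Add it to the class with the order $3\succ1\succ2\succ4\succ\dots\succ K$.

In each of these three matrices, whenever $a\succ b\succ d$ and $\epsilon(a,d)>0$, one of $\epsilon(a,b)$ and $\epsilon(b,d)$ equals $\epsilon(a,d)$. So all three satisfy STI.

Under the mean matrix, every non-probe costs weak regret $\frac14$. Hence $\mathbb E_0N\ge T-4R\ge T/2$. Every pair has $\nu\le2\zeta^2/(K-3)\le4\zeta^2/K$, so $I_T\le J$ always. A probe costs $\zeta$ if the sign is plus and it omits $i$ and $j$, which has probability at least $\frac12\cdot\frac12\cdot\frac13$. Lemma 4 gives expected weak regret at least $\zeta T/48-2/T^2=\Omega(\sqrt{KLT})$ on some model. ∎

**Remark 1.** The ties can be removed. Adding $\tau(\operatorname{rank}j-\operatorname{rank}i)$ to $\epsilon(i,j)$, for small $\tau>0$, makes all preferences strict and preserves each of SST and STI. As $\tau\to0$, every expected regret, including the advisor's, converges to its original value uniformly over learners.

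#### Part III: The Context-Free Frontier

**Proof of Theorem 4.4(i).** Let $\lambda=3\log T$ and $\bar r=\lceil r\sqrt{2\lambda}\rceil$, so that $\bar r^2\ge2K\lambda T$.

The fallback here plays two copies of Exp3 against each other (Ailon et al., 2014; Saha and Gaillard, 2022). Against an adaptive opponent, Exp3 has expected regret at most $\sqrt{2KT\log K}$ relative to any fixed arm (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Adding the two bounds for the arm $b^*$ shows that the fallback has expected strong regret at most $2\bar r$.

Draw in advance $T$ outcomes for each pair, to be used outside the fallback. The empirical advantage in a block of duels is the fraction of wins minus $\frac12$, and the *radius* of a block of $i$ duels is $\sqrt{\lambda/i}$. By Hoeffding's inequality and $K\le T$, with probability at least $1-2/T^2$ every consecutive block has empirical advantage within its radius of the truth. We work on this event. Its complement adds expected regret at most $2/T=O(KT^{3/2}/r^2)$.

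**A routine for a fixed pair.** Fix a pair $(u,v)$ and a length $n\le T$, and let $m=\min\{\Delta(u),\Delta(v)\}$. Run one stage for each $k=\bar r,2\bar r,4\bar r,\dots$ with $k\le n/8$. Set $\eta_k=\bar r/k$ and $k'=\lceil\lambda/\eta_k^2\rceil$.

1. Duel $u$ and $v$ up to $k$ times, stopping if either leads by more than the radius. Let $a$ be the leader.
2. Duel each $j\ne a$ against $a$ up to $k'$ times, stopping if $a$ leads by more than the radius. If some $j$ completes its $k'$ duels with empirical advantage at least $3\eta_k$, use the fallback for the rest of the $n$ rounds.

If no stage triggers the fallback, duel $u$ and $v$ until one leads by more than the radius, and then duel that arm against itself.

The choice of $\bar r$ gives $Kk'\le k$ and $\sqrt{\lambda/k}\le\eta_k$. In particular, the stages take at most $n/2$ rounds.

**Weak regret.** Step 1 and the final phase cost exactly $m$ per round. By (2), $\Delta(a)\le m+\sqrt{\lambda/k}$. The total excess from step 2 is therefore at most
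$$\sum_kKk'\sqrt{\lambda/k}=O\big(K(\lambda n)^{3/2}/\bar r^2\big).$$
If the fallback starts, then $\Delta(a)\ge2\eta_k$ by (1), so $m\ge\eta_k\ge8\bar r/n$. The pair would then cost at least $4\bar r$ over the remaining rounds, which exceeds the expected cost of the fallback. Hence the routine has expected weak regret at most $nm+\widetilde O(Kn^{3/2}/r^2)$.

**Strong regret.** Passing stage $k$ implies $m\le\Delta(a)\le4\eta_k$. Thus $m\le8\eta_k$ and $\Delta(a)\le9\eta_k$ during stage $k$. This also holds in the first stage, where $\eta_k=1$.

By (2), a duel in step 1 costs at most $2m+|\epsilon(u,v)|$, and a duel in step 2 costs at most $2\Delta(a)+\epsilon(a,j)_+$. If a match continues after $i$ duels, the second term is at most $2\sqrt{\lambda/i}$. A stage therefore costs
$$O\big(k\eta_k+\sqrt{\lambda k}+K\sqrt{\lambda k'}\big)=O(\bar r).$$
The final phase also costs $O(\bar r)$: either $n<8\bar r$, or the last stage has $k>n/16$ and so $m\le64\bar r/n$. The routine thus has expected strong regret $O(\bar r\log T)$.

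**Changing advice.** Use epochs of lengths $1,1,2,4,\dots$, truncating the last. The first two epochs play the first recommendation. Each later epoch runs the routine on a recommendation drawn uniformly from the preceding epoch. The conditional expectation of its $nm$ is at most twice the advisor's regret in that preceding epoch. These terms, together with the first two rounds, total at most $2\,\mathbb E[W]$. Summing over the $O(\log T)$ epochs completes the proof. ∎

**Proof of Theorem 4.4(ii).** The advice is always $(1,2)$. Let $\mathbb P_0$ be the law under the zero matrix. Under $\mathbb P_j$, only arm $j$ has nonzero utility. That utility is $\gamma=1/\sqrt{128T}$ for $j\le2$, and $\beta=16R/T$ for $j\ge3$. We use Pinsker's inequality and the bound $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$ for $|x|\le\frac14$.

Fix $j\ge3$. Let $N_j$ count the rounds containing $j$, and put $n_0=1/(128\beta^2)\le T/2$. The budget gives $\mathbb P_j(N_j\le n_0)\le2R/(\beta T)=\frac18$. This event is decided after observing at most $n_0$ outcomes involving $j$. The divergence of the correspondingly stopped transcripts is at most $4n_0\beta^2=\frac1{32}$. Hence $\mathbb P_0(N_j>n_0)\ge\frac34$.

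For $i\in\{1,2\}$, let $N_{j,i}$ count the rounds that contain $j$ and omit $i$. Then $N_j\le N_{j,1}+N_{j,2}$. Each of $\mathbb P_1,\mathbb P_2$ is within total variation $\frac18$ of $\mathbb P_0$, so
$$\mathbb P_1(N_{j,1}>n_0/2)+\mathbb P_2(N_{j,2}>n_0/2)\ge\tfrac12 .$$
It follows that $\mathbb E_1N_{j,1}+\mathbb E_2N_{j,2}\ge n_0/4$. Summing over $j\ge3$ counts each round at most twice, which gives
$$\mathbb E_1[\mathsf{WR}]+\mathbb E_2[\mathsf{WR}]\ge\frac{\gamma(K-2)n_0}{8}=\Omega\Big(\frac{KT^{3/2}}{R^2}\Big).$$
In both instances, the advice contains the best arm in every round. ∎
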